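# Limits of Bandwidth Smoothing for Deadline Scheduling: One-Shot Multi-Channel CSMA on Mutually Interfering Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ reliable links that all interfere with one another, share $N$ orthogonal sub-channels, and carry equally weighted single-hop packets with a one-slot deadline. At the start of a slot, each link sees only its own backlog and fixes one backoff counter per sub-channel. Independent exponential counters lose $O(\sqrt{nN})$ packets per slot against a centralized scheduler. We determine when another choice of counters can do polynomially better in the worst case.

Firstly, for $n\le N$ and $N\to\infty$, the least possible loss is $\sqrt{nN}\,N^{-o(1)}$ if and only if $\log N=o(n)$. The lower bound uses bursty arrivals, and holds even if the links know the arrival law and share randomness.

Secondly, the loss stops growing once $N$ is exponential in $n$. A deterministic rule loses at most $n^34^n$ packets for every $N$ and every backlog vector, and exponential dependence on $n$ is necessary. Another rule loses nothing whenever all backlogs exceed a constant depending only on $n$.

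## I. Introduction

A packet with a deadline needs bandwidth in particular slots, so fluctuations in channel access reduce timely throughput even when the average allocation is correct. Singh, Kumar and Modiano [1] control these fluctuations by *bandwidth smoothing*. They split the band into $N$ sub-channels and run an independent CSMA race on each, obtaining a loss bound of $O(\sqrt N)$. On the evidence of their simulations, they suggest that this bound may be pessimistic.

Independence is only one possible design. A link could correlate its counters across sub-channels, coordinate them in advance with other links, and choose them as an arbitrary function of its current backlog. We ask how much this freedom is worth. We retain the one-shot nature of the protocol in [1]: the counters are fixed before contention, and each sub-channel is resolved separately.

We study mutually interfering links, where a centralized scheduler faces a trivial problem and all loss is due to channel access. The square-root law turns out to be essentially unavoidable while $N$ is subexponential in the number of links. For a fixed number of links, however, the loss can be bounded independently of $N$.

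## II. Contributions and Past Works

Let $L(n,N)$ be the least worst-case expected loss per slot in the model of Section III, and put
$$\lambda=\log\frac{n}{\log N}.$$
Logarithms are to base two. For $n\le N$ and $\lambda$ above an absolute constant, Theorems 1 and 2 give
$$\sqrt{nN}\;N^{-O(\log\lambda/\lambda)}\;\le\;L(n,N)\;\le\;3\sqrt{nN}\;N^{-\Omega(1/\lambda)}. \tag{1}$$
In particular, independent counters are optimal up to polylogarithmic factors when $N$ is polynomial in $n$.

Theorem 3 gives $L(n,N)\le n^34^n$ for all $N$. Theorem 4 gives zero loss when every backlog is large. Under the binomial scaling of [1], with fixed $n$ and unknown positive arrival rates, it yields an exponentially small gap to the centralized optimum in our model.

The work [1] extends the packet-level policies of Singh and Kumar [2] to networks with interference. Li and Eryilmaz [3] use state-dependent exponential races for deadline traffic on mutually interfering links. Gaps below the square-root order are known for restless bandits [4], [5], but those policies observe the joint state.

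The closest mathematical work concerns min-wise independent permutations. Broder, Charikar, Frieze and Mitzenmacher [6] showed that the smallest exact families have size $2^{\Theta(n)}$. Alon, Itoh and Nagatani [7] proved lower bounds for approximate families that must treat every set up to a given size fairly. Those bounds do not directly apply here, because a scheduler may divide spare capacity unfairly without losing packets. We must bound the *average absolute* error over sets of *one* size. Approximate families were built from low-discrepancy sets in [8] and from limited independence in [9]. Our rules must also handle backlogs whose range grows with $N$.

The test function in Section IV is in the spirit of Delsarte's bounds for designs [10]. Section V uses the standard Walsh analysis of randomly shifted digital nets [11]. Section VI uses a small weighted family of orderings, as in [6], and an elementary form of chairman assignment [12].

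## III. System Description

*Network Description:* There are $n\ge2$ mutually interfering links and $N$ labelled sub-channels. Each link carries one flow of unit weight. A sub-channel carries one packet per slot, and a transmission without interference succeeds. At the start of a slot, $x_\ell$ packets arrive at link $\ell$. They expire at its end. We write $|x|=\sum_\ell x_\ell$.

*Channel Access:* A deterministic *rule* specifies a counter $b_{\ell,c}(x_\ell)\in[0,\infty]$ for each link $\ell$, sub-channel $c$ and backlog $x_\ell$. The value $\infty$ means silence. A link wins a sub-channel if its counter is finite and strictly smallest. A link cannot revise its counters after seeing the outcomes on other sub-channels. A randomized rule is a distribution over deterministic rules, so shared randomness is allowed.

*Loss:* If link $\ell$ wins $K_\ell$ sub-channels, the loss against a centralized scheduler is
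$$\operatorname{loss}(x)=\min\{N,|x|\}-\sum_\ell\min\{x_\ell,K_\ell\}.$$
Define
$$L(n,N)=\inf_{\text{randomized rules}}\ \sup_x\ \mathbb E\operatorname{loss}(x).$$
When arrivals are i.i.d. across slots, the expected loss is the gap in timely throughput. In that case, lower bounds for randomized rules also cover policies that use the entire past.

**Lemma 1.** Suppose that, on each sub-channel, the counters of the links are independent exponentials with rates $x_\ell$. Then, whatever the dependence across sub-channels,
$$\mathbb E\operatorname{loss}(x)\le\tfrac12\Big(n\sum_\ell\operatorname{Var}K_\ell\Big)^{1/2}.$$
Independent sub-channels therefore give $L(n,N)\le\frac12\sqrt{nN}$.

*Proof:* Assume $x\ne0$ and put $p_\ell=x_\ell/|x|$. Then $\mathbb EK_\ell=Np_\ell$ and $\sum_\ell\min\{x_\ell,Np_\ell\}=\min\{N,|x|\}$. Hence the loss is at most
$$\sum_\ell(Np_\ell-K_\ell)^+=\tfrac12\sum_\ell|K_\ell-Np_\ell|.$$
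Apply Cauchy–Schwarz. For independent sub-channels, $\operatorname{Var}K_\ell\le Np_\ell$. ∎

## IV. Scheduling under Bursty Arrivals: A Lower Bound

Throughout this section and the next, $n\le N$ and $\lambda\ge\lambda_0$, where $\lambda_0$ is a sufficiently large absolute constant. The letter $C$ denotes an absolute constant that may change between occurrences. Since $N^{1/\lambda}\ge2$, constant factors can be absorbed into $N^{C\log\lambda/\lambda}$.

### A. Counting sets inside a random half

A link wins a sub-channel when all links ahead of it are idle. We therefore need to show that the number of given sets contained in a random half must fluctuate. Fixing the size of that half creates negative correlations. The next lemma shows that certain products still have positive expectation.

**Lemma 2.** Let $\varepsilon$ be uniform among the vectors in $\{-1,1\}^\nu$ with sum $-b\le0$. Let $R\ge1$, and suppose $Rb+2tR^2\le\nu/2$. Then, for $0\le j\le t$,
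$$2^{-j}\le h_j:=\mathbb E\prod_{v=1}^j(1+R\varepsilon_v)\le1.$$

*Proof:* Put $y_v=1+R\varepsilon_v$, so that $\sum_vy_v=\nu-Rb$ and $y_v^2=2y_v+R^2-1$. Multiply the first identity by $y_1\cdots y_j$ and take expectations. This gives
$$(\nu-j)h_{j+1}=(\nu-Rb-2j)h_j-j(R^2-1)h_{j-1}.$$
We have $h_0=1$ and $\frac12\le h_1\le1$. If $0<h_{j-1}/2\le h_j$ and $j<t$, the right side is at most $(\nu-j)h_j$ and at least
$$(\nu-Rb-2jR^2)h_j\ge\nu h_j/2.$$
Thus $h_j/2\le h_{j+1}\le h_j$, and induction finishes the proof. ∎

Fix an integer $k$ with $n/4\le k\le(n-1)/2$, and set
$$R=\tfrac14\sqrt{k/\log N},\qquad t=\lceil4\log N/\lambda\rceil .$$
Since $R\ge2^{\lambda/2}/8$, for large $\lambda_0$ we have
$$t\le5\log N/\lambda\le\log N,\qquad (R/6)^t\ge2N. \tag{2}$$

**Lemma 3.** Let $V$ be a uniform $k$-subset of a set of size $2k$. Let $B_1,\dots,B_N$ be subsets of that set, with repetitions allowed, of which $M$ have size exactly $t$. Put $K=\#\{c:B_c\subseteq V\}$. For every $m\in[0,N]$,
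$$\mathbb E|K-m|\ge\sqrt M\;N^{-C\log\lambda/\lambda}.$$

*Proof:* Assume $M\ge1$. Let $F$ count only those $B_c\subseteq V$ with $|B_c|\le2\log N$. Since $\Pr(B\subseteq V)\le2^{-|B|}$,
$$\mathbb E|K-F|\le1/N. \tag{3}$$

Put $\varepsilon_v=1$ for $v\in V$ and $\varepsilon_v=-1$ otherwise. Let $\mathcal B$ be the multiset of the $M$ sets of size $t$. Define
$$g_B=\prod_{v\in B}(1+R\varepsilon_v),\qquad g=\sum_{B\in\mathcal B}g_B,\qquad A=\sum_{B,B'\in\mathcal B}(1+R)^{|B\cap B'|}.$$
The diagonal terms give $A\ge M(1+R)^t$.

We first bound the correlation of $g$ with $F$. Let $B\in\mathcal B$, and let $B'$ be any set of size $b\le2\log N$. Given $B'\subseteq V$, the other $\nu=2k-b\ge k$ signs are uniform subject to having sum $-b$. Also $Rb+2tR^2\le k/4$. Lemma 2 therefore gives
$$\mathbb E\big[g_B\mathbf 1\{B'\subseteq V\}\big]\ge\Pr(B'\subseteq V)\,(1+R)^{|B\cap B'|}\,2^{-t}.$$
So every set counted by $F$ contributes nonnegatively. For $B'\in\mathcal B$ we have $\Pr(B'\subseteq V)\ge3^{-t}$, because $t\le k/2$. Consequently $\mathbb E[gF]\ge6^{-t}A$.

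Lemma 2 with $b=0$ gives $\mathbb Eg\le M$. By (2), $mM\le\frac12 6^{-t}A$. Hence
$$\mathbb E[g(F-m)]\ge\tfrac12\,6^{-t}A. \tag{4}$$

We next bound the size of $g$. Under *independent* uniform signs,
$$\|g\|_2^2=\sum_{B,B'\in\mathcal B}(1+R^2)^{|B\cap B'|}\le(1+R)^tA\le A^2/M.$$
Bonami's inequality [13, Ch. 9] states that a polynomial of degree at most $t$ in independent uniform signs satisfies $\|g\|_q\le(q-1)^{t/2}\|g\|_2$ for $q\ge2$. The law of $V$ is obtained by conditioning such signs on an event of probability at least $1/(2k+1)\ge1/N$. Under the law of $V$, therefore,
$$\|g\|_\lambda\le N^{1/\lambda}\lambda^{t/2}A/\sqrt M.$$

Hölder's inequality and (4) now yield
$$\|F-m\|_{\lambda/(\lambda-1)}\ge Y:=\tfrac12\sqrt M\,(6\sqrt\lambda)^{-t}N^{-1/\lambda}.$$
By (2), $Y\ge\sqrt M\,N^{-C\log\lambda/\lambda}\ge1/N$. Since $|F-m|\le N$,
$$\mathbb E|F-m|\ge Y\,(Y/N)^{1/(\lambda-1)}\ge Y\,N^{-2/(\lambda-1)}.$$
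For large $\lambda_0$, the error in (3) is less than half of this. ∎

### B. The hard arrival process

**Theorem 1.** There are absolute constants $C,\lambda_0$ with the following property. If $n\le N$ and $\lambda\ge\lambda_0$, there is a distribution of $x$, supported on $|x|\le N$, under which every rule has
$$\mathbb E\operatorname{loss}(x)\ge\sqrt{nN}\;N^{-C\log\lambda/\lambda}.$$
There is also a distribution with independent coordinates under which every rule has expected loss at least $\sqrt N\,N^{-C\log\lambda/\lambda}$.

*Proof:* We choose a number $\kappa$ of active links and a burst size $m$.

- If $N\ge n^2$, take $\kappa=\lfloor n/2\rfloor$ and $m=\lfloor N/\kappa\rfloor$.
- Otherwise, take $m=\lceil2N/n\rceil$ and $\kappa=\lfloor N/m\rfloor$.

In both cases $k=\kappa-1$ lies in $[n/4,(n-1)/2]$, and
$$0\le r:=N-\kappa m\le3\min\{n,N/n\}\le3\sqrt{nN}\,N^{-1/4}. \tag{5}$$
Use only the first $2k+1$ links. A uniform $\kappa$-subset $S$ of them receives $m$ packets each, and the rest receive none.

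It suffices to consider a deterministic rule. On each sub-channel, order these links by the counters they use at backlog $m$, breaking all ties by index. Award the sub-channel to the first member of $S$. No active link receives less than under the original rule, so the loss does not increase. Now $\sum_{\ell\in S}K_\ell=N$, which gives
$$2\operatorname{loss}(x)+r=\sum_{\ell\in S}|K_\ell-m|. \tag{6}$$

Let $M_\ell$ count the sub-channels on which exactly $t$ links precede $\ell$. Then $\sum_\ell M_\ell=N$. Given $\ell\in S$, the idle links form a uniform $k$-subset of the other $2k$ links. Link $\ell$ wins a sub-channel exactly when all its predecessors there are idle.

Write $\Delta_\ell=\mathbb E[\,|K_\ell-m|\mid\ell\in S\,]$. If $M_\ell\ge2\cdot3^tm$, comparing means gives $\Delta_\ell\ge3^{-t}M_\ell/2$. Otherwise $\sqrt{M_\ell}\ge M_\ell/\sqrt{2\cdot3^tm}$, and we apply Lemma 3. In either case, (2) gives
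$$\Delta_\ell\ge\frac{M_\ell}{\sqrt m}\,N^{-C\log\lambda/\lambda}.$$
Each of the $2k+1$ links is active with probability at least $1/2$, and $N/\sqrt m\ge\sqrt{\kappa N}\ge\sqrt{nN}/2$. Summing over $\ell$ and using (5) and (6) proves the first claim.

For the second, activate each of the $2k+1$ links independently with probability $1/2$. Exactly $\kappa$ are active with probability at least $1/(2\sqrt n)$. Condition on this event, and use the nonnegativity of the loss. ∎

**Remark 1.** Under the first distribution, a centralized scheduler delivers every packet. The loss is therefore also the gap to the average-bandwidth relaxation of [1]. The theorem requires bursty arrivals and $n\ge2^{\lambda_0}\log N$. It does not apply to a fixed network as $N\to\infty$.

## V. Bandwidth Smoothing with Correlated Counters

We now show that the correction to the exponent in Theorem 1 has the right order, apart from the factor $\log\lambda$.

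Identify points of $[0,1)^n$, up to a null set, with their binary digits. Write $\oplus$ for digitwise addition modulo two. A *Walsh function* $\chi$ is $-1$ raised to the sum of finitely many digits. These functions form an orthonormal basis. The *depth* $d_\ell(\chi)$ is the position of the last digit used in coordinate $\ell$, or zero if none is used. The *mass* of $f$ on a set of Walsh functions is the sum of its squared coefficients there.

**Lemma 4.** Let $\mathcal X$ contain at most $2^{h-1}$ Walsh functions. There are $2^h$ random points $U_c$, each uniform on $[0,1)^n$, such that every square-integrable $f$ satisfies
$$\operatorname{Var}\sum_cf(U_c)\le2^{h+1}\sum_{\chi\notin\mathcal X}\hat f(\chi)^2.$$

*Proof:* Draw independent uniform points $W,G_1,\dots,G_h$. Say that $\chi$ *survives* if $\chi(G_i)=1$ for every $i$. A nonconstant $\chi$ survives with probability $2^{-h}$.

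Condition on the event that no nonconstant member of $\mathcal X$ survives. This event has probability at least $1/2$, so every other nonconstant $\chi$ now survives with probability at most $2^{1-h}$.

For $c\in\{0,1\}^h$, put $U_c=W\oplus c_1G_1\oplus\dots\oplus c_hG_h$. Then
$$\sum_cf(U_c)=2^h\sum_{\chi\text{ surviving}}\hat f(\chi)\chi(W).$$
Apply Parseval's identity in $W$, and average over the $G_i$. ∎

**Theorem 2.** If $n\le N$ and $\lambda\ge\lambda_0$, then
$$L(n,N)\le3\sqrt{nN}\;N^{-1/(4096\lambda)}.$$

*Proof:* Put $\theta=\log N/(2048\lambda)$. If $\theta<1$, Lemma 1 suffices. Otherwise, for large $\lambda_0$,
$$n\le N^{1/16},\qquad(n/\theta)^{1/\lambda}\le4.$$

*Choice of $\mathcal X$:* Define
$$\omega(\chi)=\prod_{\ell:\,d_\ell(\chi)>0}2^{1+d_\ell(\chi)/\lambda},\qquad\mathcal X_0=\{\chi:\omega(\chi)\le2^{64\theta}\}.$$
There are $2^{d-1}$ one-variable Walsh functions of depth $d\ge1$. Hence
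$$|\mathcal X_0|\le2^{128\lambda\theta}\sum_\chi\omega(\chi)^{-2\lambda}\le N^{1/16}(1+4^{-\lambda})^n\le N^{1/8}.$$
Put $D=\lfloor(\log N)/8\rfloor$. Let $\mathcal X$ consist of the products of a member of $\mathcal X_0$ with a one-variable Walsh function of depth at most $D$. Then $|\mathcal X|\le n2^D|\mathcal X_0|\le N^{5/16}$.

*Construction of the rule:* Divide the sub-channels into blocks of size $2^h\in(\sqrt N/2,\sqrt N]$, and apply Lemma 4 independently to each block. Give independent uniform points to the fewer than $\sqrt N$ sub-channels left over. Link $\ell$ uses the counter $-\ln(1-U_{c,\ell})/x_\ell$, and is silent if $x_\ell=0$.

*Bounding the variance:* Fix $x\ne0$. Put $p_\ell=x_\ell/|x|$ and $T_\ell=-\ln(1-U_\ell)/p_\ell$. For a link with $p_\ell>0$, let $f_\ell(U)$ indicate that it wins, and put $f^0_\ell=f_\ell\mathbf 1\{T_\ell\le\theta\}$. Then
$$\|f_\ell-f^0_\ell\|_2^2=p_\ell e^{-\theta}. \tag{7}$$

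A one-variable step function $\mathbf 1\{U>\phi\}$ has nonconstant mass at most $\phi$. Its mass at depths $d$ and above is at most $2^{-d}$, since it is nonconstant on at most one dyadic interval of length $2^{1-d}$. Splitting the depths at $\log(1/\phi)$ shows that its $\omega$-weighted mass is at most $1+10\phi^{1-1/\lambda}$.

For fixed $T_\ell\le\theta$, the function $f^0_\ell$ is a product of such step functions in the other coordinates, with $\phi_j\le p_j\theta$. By concavity, its weighted mass is at most
$$\exp\Big(10\sum_j(p_j\theta)^{1-1/\lambda}\Big)\le\exp\big(10\theta(n/\theta)^{1/\lambda}\big)\le e^{40\theta}.$$
Since $\Pr(T_\ell\le\theta)\le p_\ell\theta$, the mass of $f_\ell^0$ on Walsh functions whose part outside coordinate $\ell$ is not in $\mathcal X_0$ is at most
$$p_\ell\theta e^{40\theta}2^{-64\theta}\le p_\ell e^{-\theta}.$$
Also, $f_\ell^0$ is a step function of $U_\ell$ when the other coordinates are fixed. Its mass at $d_\ell>D$ is therefore at most $2^{-D}$.

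Every $\chi\notin\mathcal X$ is of one of these two kinds. With (7), the mass of $f_\ell$ outside $\mathcal X$ is at most $4p_\ell e^{-\theta}+2^{1-D}$. Lemma 4 now gives
$$\sum_\ell\operatorname{Var}K_\ell\le2N\big(4e^{-\theta}+4N^{-1/16}\big)+\sqrt N\le17N2^{-\theta}.$$
Apply Lemma 1. ∎

## VI. Capacity Scaling with Bounded Loss

The preceding rules aim at the proportional allocation $Nx/|x|$. This is more than is needed. If all sub-channels are won, the loss vanishes whenever $K\ge x$ or $K\le x$ componentwise.

Suppose that $N=nu$, and give each link a *pool* of $u$ sub-channels. Write
$$x_\ell=ua_\ell+\delta_\ell,\qquad0\le\delta_\ell<u.$$
Link $\ell$ seizes the last $\delta_\ell$ sub-channels of its own pool by using counter zero. If $a\ne0$ and the remaining sub-channels are divided in proportion to $a$, the allocation is
$$\delta+(N-|\delta|)\frac a{|a|}=x+(N-|x|)\frac a{|a|}. \tag{8}$$
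This allocation has zero loss. The races now depend only on $a$, whose relevant range does not grow with $N$.

**Theorem 3.** For all $n$ and $N$, there is a deterministic rule with $\operatorname{loss}(x)\le n^34^n$ for every $x$.

*Proof:* The case $N<n$ is trivial. Discarding fewer than $n$ sub-channels, at a cost of less than $n$, we may assume $N=nu$. Cap every backlog at $N$. This does not change the loss, and ensures $a_\ell\le n$.

A *table* is a vector $E\in(0,\infty)^n$ such that $E_\ell/i\ne E_{\ell'}/j$ for all $\ell\ne\ell'$ and $1\le i,j\le n$. On a sub-channel with table $E$, link $\ell$ uses counter $E_\ell/a_\ell$, or is silent if $a_\ell=0$.

Associate with each table the vector of indicators that $\ell$ wins under $a$, indexed by the pairs $(\ell,a)$ with $1\le|a|\le n$. Its dimension is less than $H:=n\binom{2n}n$. For i.i.d. exponential $E_\ell$, its mean has entries $a_\ell/|a|$. By Carathéodory's theorem, this mean is a convex combination of the vectors of at most $H$ tables. Call their weights $w_i$.

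Assign these tables to the sub-channels of each pool in sequence. After $h$ assignments, choose a table $i$ that has been used at most $hw_i$ times. One exists because the counts sum to $h$. In every prefix, each count then exceeds its target by at most one. The deviations sum to zero, so the count of any set of tables is within $H$ of its target.

After the seizures, a prefix of each pool remains. Thus, for $1\le|a|\le n$, every $K_\ell$ is within $nH$ of its value in (8). Every sub-channel is won, and the loss is at most $n^2H$. If $a=0$, then $K=x$.

Finally, suppose $|a|>n$. For each $\ell$, choose $a'\le a$ with $a'_\ell=a_\ell$ and $|a'|=n$. Lowering the other entries can only help $\ell$ under each table. Hence
$$K_\ell\le\delta_\ell+(N-|\delta|)a_\ell/n+nH\le x_\ell+nH.$$
Again every sub-channel is won, so the loss is at most $n^2H$. Since $n^2H+n\le n^34^n$, the theorem follows. ∎

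**Corollary 1.** Along any sequence with $n\le N$ and $N\to\infty$,
$$L(n,N)=\sqrt{nN}\,N^{-o(1)}\quad\Longleftrightarrow\quad\log N=o(n).$$
Moreover, $\sup_NL(n,N)=2^{\Theta(n)}$ as $n\to\infty$.

*Proof:* If $\log N=o(n)$, then $\lambda\to\infty$. Apply Theorem 1 and Lemma 1.

Otherwise, along a subsequence, $n\le2^{\lambda_1}\log N$ for a constant $\lambda_1\ge\lambda_0$. Add idle links until there are $\lceil2^{\lambda_1}\log N\rceil$. Theorem 2 gives $L(n,N)\le N^{1/2-\Omega(1)}$ along that subsequence.

For the last claim, Theorem 3 is the upper bound. For the lower bound, use Theorem 1 with $N=2^{\lfloor\gamma n\rfloor}$ and a sufficiently small constant $\gamma>0$. ∎

**Remark 2.** Theorem 3 also gives a guarantee on any interference graph of maximum degree $\Delta\ge1$. Colour the links with $n=\Delta^2+1$ colours so that links within distance two differ, and let each link run the rule of its colour. A link wins whenever its counter is strictly smaller than those of its neighbours. Hence, if the backlogs of a link and its neighbours total at most $N$, that link sends all but at most $n^34^n$ of its packets.

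## VII. Obtaining Zero Loss

The errors in Theorem 3 come from rounding. Correcting them seems to require knowledge of the other links' remainders. We show that the contention itself can make the correction.

**Lemma 5.** Let each link hold a private label $y_\ell$ from a set of size $J$. Let $\Phi(y)\in\mathbb Z^n$ have zero sum and entries of absolute value at most an integer $Q$. There is a rule on $nQJ^n$ sub-channels that awards link $\ell$ exactly $z_\ell+\Phi_\ell(y)$ of them. The constants $z_\ell$ depend only on $n,J,Q$, and sum to $nQJ^n$.

*Proof:* For each label vector $y'$, take a block of $nQ$ sub-channels. Partition it into shares of sizes $Q+\Phi_\ell(y')$. If $y_\ell\ne y'_\ell$, link $\ell$ uses counter $\ell$ throughout the block. Otherwise it uses counter $n+1$ on its own share and is silent elsewhere.

The block $y'=y$ is divided according to the shares. Every other block goes to the first link whose label disagrees with it. Link $\ell$ thus takes exactly $(J-1)J^{n-\ell}$ other blocks, whatever $y$ is. Set $z_\ell=Q+nQ(J-1)J^{n-\ell}$. ∎

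**Theorem 4.** There is a constant $B(n)=2^{O(n^3\log n)}$ such that, for every $N$, a deterministic rule has loss at most $B(n)$ for every $x$, and loss zero whenever $\min_\ell x_\ell\ge B(n)$.

*Proof:* Put
$$P=(n^2)!,\qquad Q=n^3P,\qquad J=(n+1)Q,\qquad B(n)=nQJ^n+nP.$$
If $N<B(n)$, give every sub-channel to link 1.

Otherwise, reserve $nQJ^n$ sub-channels for Lemma 5. From the rest, form $n$ pools of size $u$, with $u$ the largest possible multiple of $P$. Give the fewer than $nP$ leftovers to link 1 and include them in $z_1$. Thus $|z|=N-nu\le B(n)$.

*The pools:* Link $\ell$ computes
$$\tilde x_\ell=\min\{(x_\ell-z_\ell)^+,nu\}=ua_\ell+\delta_\ell+\rho_\ell,$$
where $\delta_\ell\in[0,u)$ is a multiple of $P$ and $0\le\rho_\ell<P$. It seizes the last $\delta_\ell$ sub-channels of its pool.

The sub-channels of each pool run periodically through all $P$ orderings of the pairs $(\ell,i)$ with $1\le\ell,i\le n$. Except where it seizes, a link with $a_\ell\ge1$ uses as its counter the earliest position among $(\ell,1),\dots,(\ell,a_\ell)$. A link with $a_\ell=0$ is silent there, except that link 1 uses counter $n^2+1$.

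Let $e_j$ denote the $j$th unit vector. Put $q=a/|a|$ if $a\ne0$, and $q=e_1$ otherwise. Each unseized period is divided exactly as $Pq$. As in (8), the pools therefore award
$$\tilde x-\rho+sq,\qquad\text{where }s=nu-u|a|-|\delta|.$$

*The correction:* Use the labels $y_\ell=(a_\ell,\ \tilde x_\ell\bmod Q)$. Together they determine $q$, $\rho$ and $s\bmod Q$. Let $j$ be the first index maximizing $q_j$, so that $q_j\ge1/n$. Let $\sigma=s\bmod Q$ if this residue is less than $n^2P$, and let $\sigma=0$ otherwise. Apply Lemma 5 with
$$\Phi=\rho-|\rho|e_j+\sigma(e_j-q).$$
This vector is integral because $P$ divides $\sigma$. It has zero sum, and its entries have absolute value at most $nP+n^2P\le Q$.

The total allocation is $K=z+\tilde x+v$, where
$$v=(s-\sigma)q+(\sigma-|\rho|)e_j.$$
There are three cases.

1. If $0\le s<n^2P$, then $\sigma=s$, so $v$ has at most one nonzero entry.
2. If $s\ge n^2P$, then $s-\sigma\ge n^2P$. Hence $v_j\ge nP-|\rho|\ge0$, and $v\ge0$.
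3. If $s<0$, then either $\sigma=0$ or $s-\sigma\le-Q$. In the latter case $v_j\le-n^2P+\sigma<0$. In both cases $v\le0$.

All $N$ sub-channels are won, so in every case
$$\sum_\ell\min\{z_\ell+\tilde x_\ell,K_\ell\}=\min\{N,|z+\tilde x|\}\ge\min\{N,|x|\}.$$
Finally, $z_\ell+\tilde x_\ell\le x_\ell+(z_\ell-x_\ell)^+$. Therefore $\operatorname{loss}(x)\le\sum_\ell(z_\ell-x_\ell)^+$, which proves both claims. ∎

**Corollary 2.** Fix $n$, and let $x_\ell\sim\operatorname{Binomial}(N,A_\ell)$ with fixed $A_\ell>0$. The rule of Theorem 4, which does not use the rates $A_\ell$, has timely throughput within $e^{-\Omega(N)}$ of the centralized optimum.

*Proof:* The gap is at most $B(n)\sum_\ell\Pr(x_\ell<B(n))$. Apply the Chernoff bound. ∎

**Remark 3.** Theorems 3 and 4 mark the limit of what one-shot contention can do, and their constants are too large for practical use. By Corollary 1, any worst-case bound that is uniform in $N$ must be exponential in $n$. We do not know whether the factor $\log\lambda$ in (1) can be removed, or whether $L(n,N)=0$ for fixed $n$ and all sufficiently large $N$.

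## References

[1] R. Singh, P. R. Kumar and E. Modiano, "Throughput optimal decentralized scheduling of multi-hop networks with end-to-end deadline constraints: II Wireless networks with interference," arXiv:1709.01672, 2017.

[2] R. Singh and P. R. Kumar, "Throughput optimal decentralized scheduling of multi-hop networks with end-to-end deadline constraints: Unreliable links," arXiv:1606.01608, 2016.

[3] B. Li and A. Eryilmaz, "Optimal distributed scheduling under time-varying conditions: A Fast-CSMA algorithm with applications," *IEEE Trans. Wireless Commun.*, vol. 12, 2013.

[4] Y. Hong, Q. Xie, Y. Chen and W. Wang, "Achieving exponential asymptotic optimality in average-reward restless bandits without global attractor assumption," arXiv:2405.17882, 2024.

[5] C. Yan, W. Wang and L. Ying, "Achieving $\tilde O(1/N)$ optimality gap in restless bandits through Gaussian approximation," arXiv:2410.15003, 2024.

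[6] A. Z. Broder, M. Charikar, A. M. Frieze and M. Mitzenmacher, "Min-wise independent permutations," *J. Comput. Syst. Sci.*, vol. 60, 2000.

[7] N. Alon, T. Itoh and T. Nagatani, "On $(\varepsilon,k)$-min-wise independent permutations," *Random Struct. Algorithms*, vol. 31, 2007.

[8] M. Saks, A. Srinivasan, S. Zhou and D. Zuckerman, "Low discrepancy sets yield approximate min-wise independent permutation families," *Inf. Process. Lett.*, vol. 73, 2000.

[9] P. Indyk, "A small approximately min-wise independent family of hash functions," *J. Algorithms*, vol. 38, 2001.

[10] P. Delsarte, "An algebraic approach to the association schemes of coding theory," *Philips Res. Rep. Suppl.*, no. 10, 1973.

[11] J. Dick and F. Pillichshammer, *Digital Nets and Sequences*. Cambridge University Press, 2010.

[12] R. Tijdeman, "The chairman assignment problem," *Discrete Math.*, vol. 32, 1980.

[13] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014.
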